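# Stochastic approximation schemes with set-valued maps: arbitrarily slow convergence under an exponentially stable mean field

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaji and Bhatnagar bounded the lock-in probability of stochastic approximation schemes with set-valued maps and proposed sample complexity as a further application. We show that no sample complexity bound follows from the rate of attraction of the mean field, even for piecewise affine drifts. We construct a one-parameter family of discontinuous piecewise affine drifts on $\mathbb R^{16}$ whose differential inclusions are globally exponentially stable with common constants. Given any sequence decreasing to zero, some member of the family makes the iterates converge more slowly than that sequence, almost surely. This holds for all step sizes of order $n^{-\alpha}$, $1/2<\alpha\le1$, and all uniformly nondegenerate martingale noise of linear growth, with or without resetting. Rational coefficients suffice for computable sequences. This is optimal, since every rational piecewise affine drift with an attracting equilibrium admits a computable rate of convergence to it. For a locally stable variant of the family, we also show that the starting index and the exponent in the lock-in bound cannot both be controlled by total computable functions of the parameter.

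## 1 Introduction

A root of a function $f:\mathbb R^d\to\mathbb R^d$ that is observed with noise is commonly sought through the recursion
$$X_{n+1}=X_n+a(n)\big(f(X_n)+M_{n+1}\big).\tag{1}$$
For Lipschitz $f$, Gronwall's inequality turns quantitative information about the o.d.e. $\dot x=f(x)$ into quantitative information about (1). This is the basis of the lock-in and sample complexity estimates of Borkar [5] and Kamal [10]. In particular, exponential stability of the o.d.e. leads to a polynomial rate for the iterates.

When $f$ is discontinuous, it is replaced by a set-valued map $F$, and the o.d.e. by the differential inclusion (DI) $\dot x\in F(x)$. Discontinuous piecewise affine drifts occur, for example, in linear Q-learning with $\epsilon$-greedy exploration [8]. The asymptotic theory is due to Benaïm, Hofbauer and Sorin [3], and convergence to an attractor with positive probability was studied in [7]. Yaji and Bhatnagar [20] extended Borkar's lock-in bound to this setting and used it to stabilize the scheme by resetting. Their constants come from a Lipschitz outer approximation of $F$, selected by compactness. They list sample complexity among the directions for future work.

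The rates obtained since then rest on further structure. Nguyen and Yin [16] impose regularity on the set-valued map. Nguyen and Maguluri [15] obtain mean square error $O(1/n)$ from a nonsmooth Lyapunov function certifying exponential stability, for Lipschitz drifts. Recent lower bounds, such as [13, 17], identify sharp polynomial exponents in other settings.

The closest negative results known to us come from neighboring fields. Teel and Hespanha [19] gave exponentially stable systems that suitably chosen decaying inputs drive to infinity. Jentzen, Müller-Gronbach and Yaroslavtseva [9] gave stochastic differential equations with smooth coefficients whose strong approximation on a finite horizon is arbitrarily slow. In the example below, the drift has finitely many affine pieces and the perturbation is ordinary noise that we do not get to choose.

### 1.1 Contributions and organization of the paper

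Our main result, Theorem 3.1, gives piecewise affine drifts for which every solution of the DI satisfies
$$\|x(t)\|\le C_*e^{-t}\|x(0)\|,$$
while, under the step size and noise assumptions of section 2,
$$X_n\to0\qquad\text{and}\qquad \|X_n\|/\varepsilon(n)\to\infty\qquad\text{almost surely.}$$
Here $\varepsilon(n)\downarrow0$ is prescribed arbitrarily. The dimension, the constant $C_*$ and the bound on the number of pieces do not depend on it. Theorem 3.2 is the matching upper bound for rational coefficients, and Theorem 3.3 concerns the constants in the lock-in bound. Section 4 shows that resetting does not improve the rate. The proofs occupy sections 5 and 6.

The drift works in cycles. In each cycle it computes a positive, but extremely small, function of the current distance to the origin. It lets the state contract if the result is positive and makes it expand if the result is negative. The DI always obtains a positive result, after at most one expansion. The iterates obtain a negative result with high probability, because noise excites an oscillator whose amplitude is subtracted from it.

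Several ingredients are known. The encoding of Turing machines by piecewise affine maps is from [11, 14], iteration of a map by two alternating registers is from [6], and running infinitely many steps in bounded time is from [2]. The oscillator is suggested by the fractional-power noise sensitivity of second-order sliding modes [12]. The search in Theorem 3.2 follows the idea that robust reachability properties have finite certificates [1, 4].

## 2 Recursion and assumptions

We write $\|\cdot\|$ for the maximum norm, $U$ for its closed unit ball and $|\cdot|$ for the Euclidean norm. Let $\{X_n\}$ and $\{M_n\}$ be adapted to a filtration $\{\mathscr F_n\}$ and satisfy
$$X_{n+1}=X_n+a(n)(V_n+M_{n+1}),\qquad V_n\in F(X_n).\tag{2}$$
The recursion may start at any fixed index from a bounded initial point, and the selections $V_n$ are arbitrary. We use the following assumptions.

- **(A1)** $F(x)=\mathcal K[f](x):=\bigcap_{\delta>0}\overline{\mathrm{co}}\,f(x+\delta U)$, where $f$ is *piecewise affine*. That is, $f$ is affine on each member of a finite partition of $\mathbb R^d$ into sets defined by finitely many strict or non-strict affine inequalities.
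- **(A2)** $a_-(n+1)^{-\alpha}\le a(n)\le a_+(n+1)^{-\alpha}$ for some $a_\pm>0$ and $\alpha\in(1/2,1]$.
- **(A3)** $\mathbb E[M_{n+1}|\mathscr F_n]=0$ and $\|M_{n+1}\|\le K(1+\|X_n\|)$ a.s., for some $K>0$.
- **(A4)** $\mathbb E[M_{n+1}M_{n+1}^{\mathsf T}|\mathscr F_n]\succeq\sigma^2I$ a.s., for some $\sigma>0$.

Assumptions (A1)–(A3) imply the standing assumptions of [20] on the drift, step sizes and noise. Bounded i.i.d. noise with mean zero and nonsingular covariance satisfies (A3) and (A4). Since $f(x)\in F(x)$, recursion (1) is a case of (2). The mean field of (2) is
$$\dot x\in F(x),\tag{3}$$
and its time scale is $t(n):=\sum_{k<n}a(k)$.

The set $F(x)$ is the convex hull of the limit values of $f$ at $x$. Thus only the affine pieces that meet every neighborhood of $x$ contribute to it. We call $f$ *rational* if its pieces and its partition have rational coefficients. A *rate* is a positive nonincreasing sequence tending to zero. It is *computable* if it is a computable sequence of rationals.

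## 3 Rates of convergence for stochastic recursive inclusions

### 3.1 Summary of the lock-in analysis

The origin is *attracting*, with open *fundamental neighborhood* $\mathcal O$, if the solutions of (3) that start in $\mathcal O$ converge to it uniformly. Let $\mathcal O'$ be an open neighborhood of the origin with compact closure contained in $\mathcal O$. Under (A1)–(A3), [20, Thm. 3.2] provides $N_0$ and $\tilde K>0$ such that a recursion lying in $\mathcal O'$ at an index $n_0\ge N_0$ converges to the origin with conditional probability at least
$$1-2d\exp\Big(-\tilde K\Big/\sum_{k\ge n_0}a(k)^2\Big).\tag{4}$$
The constants do not depend on the history before $n_0$. By [20, Cor. 3.3], $X_n\to0$ almost surely on the event that $X_n\in\mathcal O'$ infinitely often.

### 3.2 Main results and their implications

**Theorem 3.1 (Slow convergence).** *There exist a constant $C_*$, a set $\Gamma\subset[0,1]$ and piecewise affine maps $f_\gamma:\mathbb R^{16}\to\mathbb R^{16}$, $\gamma\in\Gamma$, with the following properties. The number of pieces and $\sup_x\|f_\gamma(x)\|/(1+\|x\|)$ are bounded independently of $\gamma$, and $f_\gamma$ is rational when $\gamma$ is. Moreover, for $F=\mathcal K[f_\gamma]$:*

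*(a) For every $\gamma\in\Gamma$, every solution of (3) satisfies*
$$\|x(t)\|\le C_*e^{-t}\|x(0)\|,\qquad t\ge0.\tag{5}$$

*(b) For every rate $\varepsilon$ there is $\gamma\in\Gamma$ such that every recursion (2) satisfying (A2)–(A4) has*
$$X_n\to0\qquad\text{and}\qquad\|X_n\|/\varepsilon(n)\to\infty\qquad a.s.$$
*If $\varepsilon$ is computable, then $\gamma$ can be taken rational.*

In particular, $\mathbb P(\|X_n\|\le C\varepsilon(n))\to0$ for every $C$. Hence no rate is valid throughout this family, even if the multiplicative constant and the starting index may depend on the drift.

The restriction to computable rates in the last sentence of the theorem is necessary.

**Theorem 3.2 (Computable rate).** *Let $f$ be rational and piecewise affine, and let the origin be attracting for $\mathcal K[f]$. There is a computable rate $\varepsilon$ such that, for every recursion (2) satisfying (A2) and (A3), almost surely on $\{X_n\to0\}$ we have $\|X_n\|\le\varepsilon(n)$ for all large $n$.*

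The last result concerns (4) itself.

**Theorem 3.3 (Lock-in constants).** *Let $a(n)=1/(n+1)$, and let the noise be i.i.d. and uniform on $\{-1,1\}^{16}$. There exist open balls $\mathcal O'$ and $\mathcal O$ about the origin with $\overline{\mathcal O'}\subset\mathcal O$, a point $x_0\in\mathcal O'$, and maps $\tilde f_\gamma$ obtained by replacing $f_\gamma$ with a fixed rational vector on a fixed rational half-space, such that:*

*(a) For every $\gamma\in\Gamma$, the solutions of $\dot x\in\mathcal K[\tilde f_\gamma](x)$ that start in $\mathcal O$ satisfy (5).*

*(b) For every total computable $N:\mathbb Q\to\mathbb N$ and every $\delta>0$, there are a rational $\gamma\in\Gamma$ and $n_0\ge N(\gamma)$ such that recursion (1), with drift $\tilde f_\gamma$ and started at $X_{n_0}=x_0$, satisfies $\mathbb P(\|X_n\|\to\infty)\ge1-\delta$.*

In this setting (4) exceeds $1/2$ once $n_0\ge5/\tilde K$. So $\max\{N_0,1/\tilde K\}$ has no total computable upper bound in terms of $\gamma$, although the neighborhoods and the bounds on growth and attraction time are fixed.

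## 4 Application: the scheme stabilized by resetting

Algorithm 1 of [20] follows (2), except that at certain check times it returns the iterate to the initial point if it lies outside a prescribed ball. If the mean field has a globally attracting set, the number of resets is almost surely finite [20, Thm. 4.1].

**Corollary 4.1.** *The conclusion of Theorem 3.1(b) holds for the iterates of that algorithm, for every choice of its radii and window length. Here the bound in (A3) refers to the iterate after the reset operation.*

*Proof.* For each $N$, form a process that follows the algorithm from index $N$ until the next reset is due. It omits that reset and continues by (1) with fresh independent noise, uniform on $\{-1,1\}^{16}$. Theorem 3.1(b) applies to each of these countably many processes. Almost surely, the algorithm eventually coincides with one of them. ∎

## 5 Proof of the slow convergence theorem (Thm. 3.1)

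The proof has four parts.

- (a) We define the drift in section 5.1.
- (b) We analyze one cycle in section 5.2, allowing small errors in the state at which the drift is evaluated.
- (c) The error-free case gives exponential stability in section 5.3.
- (d) In sections 5.4 and 5.5 we show that noise causes expansion near the origin, and sum the failure probabilities over all cycles.

### 5.1 Construction of the drift

Fix a one-tape universal Turing machine $\mathcal U$ that never halts and has a distinguished *tick* state. Initially the left half of its tape is blank, and the right half contains a self-delimiting program followed by an oracle string. The machine simulates the program, using at least one step per simulated step. It enters the tick state once for each print instruction executed, and at no other time.

Let the symbols be $0,\dots,D-1$, with $0$ the blank. Encode a half tape $(\mathsf s_0,\mathsf s_1,\dots)$ by
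$$\sum_{i\ge0}2\mathsf s_i(2D)^{-i-1}\in[0,1).\tag{6}$$
If $\gamma$ encodes the initial right half, let $\theta_\gamma(n)$ count the ticks at steps $0,\dots,n-1$. Define $\Gamma$ as the set of codes with $\theta_\gamma(n)\to\infty$.

For every nondecreasing unbounded $\psi:\mathbb N\to\mathbb N$, there is $\gamma\in\Gamma$ with
$$\theta_\gamma(n)\le\psi(n)\quad\text{for all }n.\tag{7}$$
Indeed, take a program that waits $\min\{n:\psi(n)\ge k\}$ steps before its $k$-th print, reading these waiting times from the oracle. If $\psi$ is computable, the oracle can be blank, and then $\gamma$ is rational.

For $v\in\mathbb R^4$, put $\mathrm{out}(v):=\max\{v_4-|v_1|,0\}$. The next lemma is proved in Appendix A.

**Lemma 5.1.** *There is a rational, piecewise linear, positively homogeneous and $\frac12$-Lipschitz map $\Phi:\mathbb R^4\to\mathbb R^4$ such that, for $\gamma\in\Gamma$ and $\beta\ge0$, the orbit $v^{(j)}:=\Phi^j(1,0,\gamma,\beta)$ satisfies:*

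*(a) if $\beta>0$, then $\mathrm{out}(v^{(j)})>0$ for all large $j$;*

*(b) if $\beta\le2^{-\theta_\gamma(n)}$, then $\mathrm{out}(v^{(j)})\le2^{-n}$ for all $j$.*

Write a point of $\mathbb R^{16}$ as
$$x=(p,x'),\qquad x'=(q,u,v,b,w,s,y).$$
Here $p,q\in\mathbb R^2$ are two clocks and $u,v\in\mathbb R^4$ are two registers. The scalar $b$ is a timer, $(w,s)$ is the oscillator and $y$ holds the result. Put
$$z:=|p_1|+|p_2|,\qquad\omega(u,v):=\min\{\mathrm{out}(u),\mathrm{out}(v)\}.$$
Let $J$ be rotation by $\pi/2$, and let $Q_i:=J^i\{p_1>0,\ p_2\ge0\}$ for $i=0,1,2,3$. Let $x^\circ\in\mathbb R^{14}$ have $q=(1,0)$, $v=(1,0,\gamma,0)$, $b=1$ and all other coordinates zero. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=0$.

For a scale $\chi>0$, define a vector field $g=g^\chi$ by the rules below. Components that are not listed are zero. At every point,
$$g_p=Jp+\mu p,\qquad\mu=\begin{cases}12&\text{if }p\in Q_3,\ y<0\text{ and }\|x\|<\chi,\\0&\text{otherwise.}\end{cases}$$

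- **Load** ($p\in Q_0$): $\;g_{x'}=-(\chi+200z)\operatorname{sgn}(x'-zx^\circ)$.
- **Measure** ($p\in Q_1$): $\;g_b=-\chi\operatorname{sgn}b$ and $g_{v_4}=|b|$.
- **Run** ($p\in Q_2$):
$$g_w=s,\qquad g_s=-z\operatorname{sgn}w,\qquad g_y=\omega(u,v)-|s|.$$
In addition, if $q\in Q_i$, then $g_q=zJ^i(-4,2)$ and
$$g_u=-200z\operatorname{sgn}(u-\Phi(v))\ \text{ for even }i,\qquad g_v=-200z\operatorname{sgn}(v-\Phi(u))\ \text{ for odd }i.$$
- **Decide** ($p\in Q_3$): $\;g_{x'}=0$.

Our drift is
$$f_\gamma(x):=-2x+g^1(x).$$
It is piecewise affine, and $\gamma$ enters only through the switching surface $v_3=\gamma z$. This proves the assertions of Theorem 3.1 that precede (a). With $G^\chi:=\mathcal K[g^\chi]$, we have
$$F(x)=-2x+G^1(x),\qquad G^\chi(\chi x)=\chi G^1(x).$$
From now on $\gamma\in\Gamma$ and $\theta=\theta_\gamma$.

### 5.2 Solutions over one cycle and their perturbations

**Definition.** An *$\eta$-path of radius $\rho>0$* is a pair $(\xi,\hat\xi)$ of functions on $[0,7]$, with $\xi=(p,\xi')$ absolutely continuous and $\hat\xi$ measurable, such that
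$$|p(0)|=1,\qquad\|\xi-\hat\xi\|\le\eta,\qquad\dot\xi(t)\in G^{\chi(t)}(\hat\xi(t))\ \text{ a.e.},\qquad\text{where }\chi(t):=e^{2t}/\rho.$$
It is *aligned* if $p(0)=(1,0)$ and $\|\xi'(0)\|\le1/\rho+20$.

We use the coordinate names of section 5.1 for $\xi$, and add hats for $\hat\xi$. If $x$ solves (3) and its $p$-component has initial length $\rho$, then $\xi=\hat\xi=\chi x$ is a $0$-path. In this subsection $\eta\le\eta_0$, a small absolute constant. Constants in $O(\cdot)$ are independent of $\rho$ and $\gamma$.

Along an $\eta$-path, $\dot p=J\hat p+\mu(t)\hat p$, where $\mu(t)\in[0,12]$ vanishes unless $\hat p\in\overline{Q_3}$. Variation of constants gives
$$p(t),\ \hat p(t)=\exp\Big(\int_0^t\mu\Big)e^{tJ}p(0)+O(\eta).\tag{8}$$

We also use an elementary comparison. If $r$ is absolutely continuous, $k\ge0$, and $\operatorname{sgn}(r)\dot r\le-k$ a.e. on $\{|r|>\delta\}$, then
$$|r(t)|\le\max\{\delta,\ |r(t_0)|-k(t-t_0)\}\qquad(t\ge t_0).\tag{9}$$

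**Lemma 5.2.** *On an interval $I$ of length greater than one, let $(q,u,v)$ follow the convexified Run rule, evaluated at points within $\delta\ge0$ of $(q,u,v)$ and with $\hat z\in[1/2,2]$. Suppose that initially $q=(1,0)$, $u=0$ and $v=v^{(0)}$, with $\beta\in[0,2]$. Then, throughout $I$,*
$$\max\{\|u\|,\|v\|\}\le\max\{2,3\delta\},\qquad\omega(u,v)\le\sup_j\mathrm{out}(v^{(j)})+O(\delta).$$
*If $\delta=0$ and $\beta>0$, then $\int_I\omega(u,v)>0$.*

*Proof.* The quantity $R=\max\{\|u\|,\|v\|\}$ is nonincreasing while $R>3\delta$. Indeed, if $|u_i|=R$, then
$$|\hat u_i|\ge R-\delta>(R+\delta)/2\ge|\Phi_i(\hat v)|,$$
so $u_i$ cannot move away from zero. The same holds for $v$. This gives the first bound.

We divide $I$ into stages, one for each quadrant traversed by $q$. In stage $j$, the *source* register is $v$ for even $j$ and $u$ for odd $j$. The other register is the *target*. Put $v^{(-1)}=0$. We claim that at the start of stage $j$:

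- $q=r_jJ^j(1,0)$, with $|r_j-2^{-j}|\le26\delta$;
- the source is within $1300\delta$ of $v^{(j)}$;
- the target is within $2100\delta$ of $v^{(j-1)}$.

This holds for $j=0$. We show that it passes from $j$ to $j+1$ whenever $2^{-j}\ge10^4\delta$, unless $I$ ends first.

Rotate the $q$-plane so that the stage starts at $(r_j,0)$. The velocities in $Q_3,Q_0,Q_1$ are $\hat z(2,4)$, $\hat z(-4,2)$ and $\hat z(-2,-4)$. Hence $\|\dot q\|\le8$. Also $\dot q_2\ge1$ while $q_1>\delta$, and $\dot q_1\le-1$ while $q_2>\delta$. The stage therefore consists of three pieces:

1. an initial piece of length at most $\delta$, ending when $q_2=\delta$;
2. a middle piece on which $q_1,q_2>\delta$ and $\dot q=\hat z(-4,2)$, of length between $(r_j-9\delta)/8$ and $(r_j+8\delta)/2$;
3. a final piece of length at most $\delta$, ending when $q_1=0$.

Adding the displacements gives $|r_{j+1}-r_j/2|\le13\delta$, which proves the first claim for $j+1$.

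Each register moves by at most $400\delta$ in each short piece. On the middle piece the source is constant, and its hatted value is within $1701\delta$ of $v^{(j)}$. Since $\Phi$ is $\frac12$-Lipschitz, any target coordinate farther than $852\delta$ from that of $v^{(j+1)}$ approaches it at speed at least $100$. Since $\|v^{(i)}\|\le2^{1-i}$, the distance to be covered is at most
$$5\cdot2^{-j}+2500\delta\le100(r_j-9\delta)/8.$$
By (9), the target ends the stage within $1252\delta$ of $v^{(j+1)}$. The source stays within $2100\delta$ of $v^{(j)}$ throughout the stage. This completes the induction.

During these stages, $\omega\le\mathrm{out}(\text{source})\le\mathrm{out}(v^{(j)})+O(\delta)$. After them, $R=O(\delta)$, and this persists by the first paragraph. The second bound follows.

If $\delta=0$, all the stages are completed within time $\sum_j2^{-j}/2=1$. At the start of stage $j$ the registers equal $v^{(j)}$ and $v^{(j-1)}$. By Lemma 5.1(a), the continuous nonnegative function $\omega(u,v)$ is positive at that time for large $j$. ∎

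**Lemma 5.3.** *There are absolute constants $C_1>0$ and $\rho_0\in(0,1)\cap\mathbb Q$ such that every aligned $\eta$-path of radius $\rho$ satisfies the following.*

*(a) If $\eta=0$, then $\mu=0$ a.e. on $[0,2\pi]$, and $\|\xi'(2\pi)\|\le20$.*

*(b) Suppose that, for some $n$,*
$$\rho\le\rho_02^{-\theta(n)}\qquad\text{and}\qquad\int_{3.5}^{4.5}|\hat s|\,dt>2^{1-n}+C_1\eta.$$
*Then $e^{-2t}\hat p_1(t)\ge2$ and $\|\hat\xi(t)\|<\chi(t)$ for $t\in[6,7]$.*

*Proof.* By (8), there is $\kappa=O(\eta)$ such that $\hat p$ lies in the interior of $Q_i$ on
$$I_i:=\big(i\pi/2+\kappa,\ (i+1)\pi/2-\kappa\big),\qquad i=0,1,2,3.$$
In the gaps around multiples of $\pi/2$, only the two adjacent rules contribute. On $[0,3\pi/2+\kappa]$, the function $\mu$ vanishes outside a set of length $O(\eta)$. On that interval, therefore, $p=(\cos t,\sin t)+O(\eta)$ and $\hat z\in[1/2,2]$.

*Load.* Let $r$ be a coordinate of $\xi'-zx^\circ$. It differs from its hatted version by at most $3\eta$. Initially $|r|\le1/\rho+21$. On $[0,\kappa]$, only the motion of $z$ can increase $|r|$ when $|r|>3\eta$. Hence $|r(\kappa)|\le1/\rho+22$.

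On $I_0$ we have $|\dot z|\le2$, so (9) applies with $k=1/\rho+98$ and $\delta=3\eta$. As $I_0$ has length greater than one, $\xi'=x^\circ+O(\eta)$ at its end.

In the next gap, Load moves each coordinate toward an $O(\eta)$-neighborhood of its value in $x^\circ$. Measure moves $b$ toward $[-\eta,\eta]$ and moves $v_4$ at speed $|\hat b|$. Thus, at the left endpoint $t_1$ of $I_1$, we have $|b|\le1+O(\eta)$, and the other coordinates of $\xi'$ are within $O(\eta)$ of those of $x^\circ$. If $\eta=0$, the gap is a single point and $\xi'(t_1)=x^\circ$.

*Measure.* By (9), on $I_1$,
$$|\hat b(t)|\le\max\{1-(t-t_1)/\rho,\ 0\}+O(\eta).$$
Hence $v_4=\beta+O(\eta)$ at the end of $I_1$, for some
$$0\le\beta\le\min\{\rho,2\}.$$
If $\eta=0$, then $\beta>0$, because $b(t_1)=1$. The bound $|b|\le1+O(\eta)$ persists to the end of $I_3$. In the gaps before and after $I_2$, all other coordinates have speed $O(1+\|\xi\|)$.

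*Run.* At the start of $I_2$, we therefore have $w,s,y=O(\eta)$. After translating $(q,u,v)$ by a constant of size $O(\eta)$, Lemma 5.2 applies with $\delta=O(\eta)$. Together with $\|\dot q\|\le8$ and $|\dot s|\le2$, it shows that $\xi$ is bounded by an absolute constant on $I_2$. The following gap changes $\xi$ by $O(\eta)$, and $\xi'$ is constant on $I_3$.

*Proof of (a).* On $I_2$ put $E=z|w|+s^2/2$, which starts at zero. Almost everywhere on $\{w\ne0\}$ we have $\dot E=\dot z|w|$. Almost everywhere on $\{w=0\}$ we have $s=\dot w=0$, so $\dot E=0$. Thus $\dot E\le2E$, and $w=s=0$ throughout $I_2$.

Lemma 5.2 now gives $y>0$ on $I_3$, so $\mu=0$ there. Finally,
$$\|q\|\le1+4\pi,\qquad\|u\|,\|v\|\le2,\qquad|b|\le1,\qquad0<y\le\pi$$
at time $2\pi$. This proves (a).

*Proof of (b).* Since $\beta\le2^{-\theta(n)}$, Lemmas 5.1(b) and 5.2 give, for a suitable $C_1$,
$$\hat y\le2^{1-n}+C_1\eta-\int_{3.5}^{4.5}|\hat s|\,dt<0\qquad\text{on }I_3.$$
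On $[3\pi/2+\kappa,7]$ only Decide and Load act. Neither increases the absolute value of a coordinate of $\xi'$ when that value exceeds $\hat z+\eta$. By (8), $\hat\xi$ is thus bounded there by an absolute constant. For small $\rho_0$ this gives $\|\hat\xi\|<1/\rho_0\le\chi$.

Consequently $\mu=12$ on $I_3$. For $t\in[6,7]$ we have $\int_0^t\mu\ge12(6-3\pi/2-\kappa)>15.4$ and $\cos t>3/4$. By (8),
$$e^{-2t}\hat p_1(t)\ge\tfrac34e^{1.4}-O(\eta)\ge2.\qquad∎$$

### 5.3 Stability of the mean field and convergence of the iterates

**Proof of Theorem 3.1(a).** Let $x=(p,x')$ solve (3). Then
$$p(t)=\exp\Big(-2t+\int_0^t\mu\Big)e^{tJ}p(0).$$
Suppose that $p(0)\ne0$ and that $\mu$ is not a.e. zero. Consider the first passage of $p$ through $Q_3$ on which $\mu$ is not a.e. zero. At some time in this passage $\|x\|\le1$, and $\dot x'=-2x'$ during the passage. Hence $\|x'\|\le1$ at its end, where an aligned $0$-path begins.

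By Lemma 5.3(a), $\mu=0$ for the next $2\pi$ units of time, after which $\|x'\|\le20|p|$ and another aligned path begins. By induction, $\int_0^\infty\mu\le6\pi$. In all cases,
$$z(t)\le Ze^{-2t},\qquad Z:=2e^{6\pi}\|x(0)\|.$$

Put $\nu=\|x'\|$. When $\nu>z$, neither Load nor the rule for $b$ increases the absolute value of a coordinate attaining $\nu$. Every other component of $g^1_{x'}$ is bounded by $\nu+200z$. Thus $\dot\nu\le-\nu+200z$ a.e. on $\{\nu>z\}$, which gives
$$e^t\nu(t)\le\max\{\nu(0),Z\}+200Z.$$
This proves (5). ∎

In the rest of section 5, $c$ and $C$ denote positive constants that depend only on the constants in (A2)–(A4).

**Lemma 5.4.** *Under (A2) and (A3), $X_n\to0$ almost surely.*

*Proof.* For $V\in F(x)$ we have
$$\langle p,V_p\rangle\le-2|p|^2+24,\qquad\langle x',V_{x'}\rangle\le-|x'|^2+C(1+|p|)|x'|.$$
The second inequality uses that both $|v_4||b|$ and $|w||s|+|y||v_4|+|y||s|$ are at most $|x'|^2$.

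For a large constant $A$, the function $\mathcal L(x)=A|p|^2+|x'|^2$ therefore satisfies $\langle\nabla\mathcal L(x),V\rangle\le-\mathcal L(x)+C$. Expanding the square,
$$\mathbb E\mathcal L(X_{n+1})\le\big(1-a(n)+Ca(n)^2\big)\mathbb E\mathcal L(X_n)+Ca(n).$$
Hence $\sup_n\mathbb E\mathcal L(X_n)<\infty$. By Fatou's lemma, almost every path visits some ball of integer radius infinitely often. By (5), every open ball about the origin is a fundamental neighborhood. Now apply [20, Cor. 3.3], as stated in section 3.1. ∎

### 5.4 Probability bounds for the noise

Fix a large index $n$ and condition on $\mathscr F_n$, on the event $\|X_n\|\le1$. Write $a=a(n)$, and let $P_k$ be the $p$-component of $X_k$. For $t\in[0,7]$, let $k(t)$ be the index $k$ with $t(k)\le t(n)+t<t(k+1)$. Put
$$\hat X(t):=X_{k(t)},\qquad\zeta(t):=\sum_{n\le k<k(t)}a(k)M_{k+1}.$$
By (A2), $k(7)+1\le e^{7/a_-}(n+1)$, so $ca\le a(k)\le Ca$ for $n\le k\le k(7)$. The discrete Gronwall inequality bounds $X_k$, $V_k$ and $M_{k+1}$ by $C$ in this range. Hence
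$$\hat X(t)=X_n+\int_0^tV_{k(r)}\,dr+\zeta(t)+O(a).\tag{10}$$

There is $c_0>0$ such that, for $[t,t+h]\subset[0,7]$ with $h\ge Ca$, every $r>0$ and every coordinate $i$,
$$\mathbb P\Big(\sup_{t\le t'\le t+h}\|\zeta(t')-\zeta(t)\|\ge r\ \Big|\ \mathscr F_{k(t)}\Big)\le Ce^{-cr^2/(ah)},\tag{11}$$
$$\mathbb P\Big(\zeta_i(t+h)-\zeta_i(t)\ge c_0\sqrt{ah}\ \Big|\ \mathscr F_{k(t)}\Big)\ge c_0.\tag{12}$$
The first bound is the maximal Azuma–Hoeffding inequality. For the second, let $Y$ be the increment divided by $\sqrt{ah}$. Conditionally, $\mathbb EY=0$, $\mathbb EY^2\ge c$ by (A4), and $\mathbb EY^4\le C$ by (11). Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge c$. The Paley–Zygmund inequality for $Y_+$ then gives (12).

We next convert the iterates into an $\eta$-path. Let $x_*$ satisfy $\|x_*-X_n\|\le\sqrt a$, and let its $p$-component have length $\rho>0$. Put
$$\hat\xi(t)=\chi(t)\hat X(t),\qquad\xi(t)=\frac{x_*}{\rho}+\int_0^t\chi(r)\big(V_{k(r)}+2\hat X(r)\big)\,dr.$$
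Then $\dot\xi\in G^\chi(\hat\xi)$. If $\bar X(t)=X_n+\int_0^tV_{k(r)}dr$, the derivative of $\xi-\chi\bar X$ is $2\chi(\hat X-\bar X)$. By (10), the pair $(\xi,\hat\xi)$ is an $\eta$-path of radius $\rho$ whenever
$$\eta\ge\frac C\rho\Big(\sqrt a+\sup_{[0,7]}\|\zeta\|\Big).\tag{13}$$

**Definition.** An index $k$ is a *start index* if $P_{k,1}>0$ and $|P_{k,2}|\le\sqrt{a(k)}$. Its *radius* is $\rho(k):=P_{k,1}$. The *successor* $n'$ of a start index $n$ is the first start index with $t(n')>t(n)+6$.

Put $\ell(n):=\rho_02^{-\theta(n)}$, which is nonincreasing.

**Lemma 5.5.** *Let $n$ be a start index with $\|X_n\|\le1$ and radius $\rho$, and put $\tau:=(a(n)/\rho^2)^{1/3}$. With conditional probability at least $1-Ce^{-c/\tau}$, both of the following hold:*

*(a) $t(n')\le t(n)+7$, $\rho(n')\ge e^{-15}\rho$, and $\|X_k\|\ge e^{-15}\rho$ for $n\le k\le n'$;*

*(b) if $\rho\le\ell(n)$, then $\rho(n')\ge2\rho$ and $\|X_{n'}\|\le1$.*

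*Proof.* By enlarging $C$, we may assume that $\tau$ is as small as needed. Note that
$$a=\rho^2\tau^3\le\tau^3,\qquad\sqrt{a\tau}=\rho\tau^2,\qquad\sqrt a/\rho=\tau^{3/2}.$$
In particular, small $\tau$ forces $n$ to be large.

Obtain $x_*$ from $X_n$ by setting $p_2=0$. Take $\eta=c_3\tau$, where $c_3>0$ is chosen below. By (11) and (13), we obtain an aligned $\eta$-path except with probability $Ce^{-c/\tau}$.

For such a path, (8) gives $\hat p_2(6)<0<\hat p_2(7)$. It also gives $\hat p_1\ge1/2$ on $[6,7]$ and $\|\hat p\|\ge1/2$ on $[0,7]$. The increments of $P_{k,2}$ are $O(a)$, so its change of sign produces a start index. Since $\chi\le e^{14}/\rho$, part (a) follows.

For (b), we bound the amplitude of the oscillator from below. Place $\lfloor1/\tau\rfloor$ consecutive windows of length $\tau$ in $[3.5,4.5]$, and divide each into $L$ equal subwindows. Put $\Delta=c_0\rho\tau^2$. Call a window *active* if $\zeta_w$ increases by at least $\Delta$ across it and has oscillation at most $\Delta/20$ on each subwindow.

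By (11) and (12), a window is active with conditional probability at least $c_0-CLe^{-cL}$, given the past. Fix $L$ so that this is at least $c_0/2$. By the Azuma–Hoeffding inequality, at least $c_0/(8\tau)$ windows are active, except with probability $e^{-c/\tau}$.

Let $c_1=\min\{1/(10L),c_0/20\}$, and require $c_3\le c_1/4$. We claim that, along our $\eta$-path, $|\hat s|>c_1\tau$ somewhere in every active window.

Suppose this fails in some active window. Then $|s|\le2c_1\tau$ there. If $\hat w$ kept a strict sign on a subwindow, $s$ would change by at least $\tau/(2L)\ge5c_1\tau$, which is impossible. So $W:=\hat X_w$ vanishes or changes sign in every subwindow. Its maximal absolute value $W^*$ on the window is therefore at most its largest oscillation on a subwindow.

The drift of $W$ is $-2W+\hat X_s$, and $|\hat X_s|\le c_1\rho\tau$. By (10), for any $t,t'$ in the window and for small $\tau$,
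$$\big|W(t')-W(t)-\zeta_w(t')+\zeta_w(t)\big|\le2\tau W^*+c_1\rho\tau^2+Ca\le\frac{W^*}2+\frac\Delta{10}.$$
Applied within subwindows, this gives $W^*\le0.3\Delta$. Applied to the endpoints of the window, it gives
$$\Delta\le2.5W^*+0.1\Delta\le0.85\Delta.$$
This contradiction proves the claim.

Since $|\dot s|\le2$ and $\eta\le c_1\tau/4$, every active window contains an interval of length $c_1\tau/8$ on which $|\hat s|\ge c_1\tau/4$. Summing over the active windows,
$$\int_{3.5}^{4.5}|\hat s|\,dt\ge c_2\tau,\qquad c_2:=c_0c_1^2/256.$$
Choose $c_3=\min\{c_1/4,\ c_2/(2C_1)\}$. As $\tau\ge a(n)^{1/3}$ and $n$ is large, $2^{1-n}<c_2\tau/2$. Lemma 5.3(b) now gives (b). ∎

### 5.5 Bounding procedure

**Proof of Theorem 3.1(b).** Let $\psi(n)$ be the largest $k\ge1$ with $4^k\varepsilon(n)\le1$ and $2^{8k}\le n$, or zero if there is none. This function is nondecreasing and unbounded, and it is computable if $\varepsilon$ is. Choose $\gamma$ as in (7). For all large $n$,
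$$\ell(n)\ge\rho_0\max\big\{\sqrt{\varepsilon(n)},\ n^{-1/8}\big\}.\tag{14}$$
By Lemma 5.4 and (14), it suffices to prove that, almost surely,
$$\|X_n\|\ge e^{-30}\ell(n)\quad\text{for all large }n.\tag{15}$$

*Step 1 (Leaving the noise level).* We show that $\limsup_n|P_n|/\sqrt{a(n)}=\infty$ almost surely. Fix $B>0$, and split the large indices into consecutive blocks of the form $[n,k(1)]$.

Suppose that $\|X_n\|\le1$ and that $|P_k|\le B\sqrt{a(k)}$ throughout the block. The drift of $P_k$ is at most $15|P_k|$ in length, so $|\zeta_{p_1}(1)|\le CB\sqrt a$. Choose an integer $m$ with $c_0\sqrt m>CB$. Applying (12) on $m$ equal subintervals shows that this bound on $\zeta_{p_1}(1)$ fails with conditional probability at least $c_0^m$, once $n$ is large.

Since $X_n\to0$, the conditional Borel–Cantelli lemma shows that $|P_k|>B\sqrt{a(k)}$ infinitely often.

*Step 2 (Finding a start index).* We show that, for every $B$ and $N$, there is almost surely a start index $k\ge N$ with $\rho(k)\ge B\sqrt{a(k)}$. We may take $N$ large.

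For large $B'$, let $n\ge N$ be the first index with $\|X_n\|\le1$ and $|P_n|\ge B'\sqrt{a(n)}$. It is finite by Step 1. Take $x_*=X_n$. By (11) and (13), we obtain an $\eta_0$-path with probability at least $1-Ce^{-cB'^2}$.

Since $7>2\pi+0.6$, the angle of $e^{tJ}P_n$ traverses $[-0.3,0.3]$, modulo $2\pi$, during $[0,7]$. As in Lemma 5.5(a), equation (8) yields a start index $k$ with
$$\rho(k)\ge e^{-15}|P_n|\ge cB'\sqrt{a(k)}.$$
Letting $B'\to\infty$ proves the assertion.

*Step 3 (Collecting the cycles).* Let $n_0$ be the first index given by Step 2, and let $n_{j+1}$ be the successor of $n_j$. Call cycle $j$ *successful* if $\|X_{n_j}\|\le1$ and both conclusions of Lemma 5.5 hold at $n_j$. Success is determined by the process up to $n_{j+1}$.

If the first $j$ cycles are successful, induction gives
$$\rho(n_j)\ge\min\big\{2^j\rho(n_0),\ e^{-15}\ell(n_j)\big\}.\tag{16}$$
Indeed, a radius at most $\ell(n_j)$ is at least doubled, and a larger one is followed by a radius at least $e^{-15}\ell(n_j)\ge e^{-15}\ell(n_{j+1})$.

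We have $a(n_j)\le Ca(n_0)$, $a(n)\le Cn^{-1/2}$ and $n_j\ge N+j$. By (14) and (16), the value $\tau_j$ of $\tau$ at $n_j$ satisfies
$$1/\tau_j\ge c\min\big\{(2^jB)^{2/3},\ (N+j)^{1/12}\big\}.$$
Summing over the first unsuccessful cycle, the probability that some cycle fails is at most
$$\mathbb P\Big(\sup_{n\ge N}\|X_n\|>1\Big)+C\sum_{j\ge0}\Big(e^{-c(2^jB)^{2/3}}+e^{-c(N+j)^{1/12}}\Big).$$
This tends to zero as $B,N\to\infty$. If all cycles are successful, then (16) and Lemma 5.5(a) imply (15). Hence (15) has probability one. ∎

## 6 Proofs of the computability theorems (Thms. 3.2 and 3.3)

### 6.1 A computable rate

*Step 1 (Finite certificates).* Choose a rational $r>0$ such that $rU$ lies in a fundamental neighborhood. Choose an integer $R$ that bounds $F$ on $rU$. An *$h$-chain* is a finite sequence in $rU$ such that
$$y_{i+1}\in y_i+h\,\mathrm{co}\,F\big(rU\cap(y_i+(R+1)hU)\big)+h^2U.$$
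For positive integers $k,j,T$, let $S(k,j,T)$ be the statement that every $(1/j)$-chain with $jT$ steps ends at a point of norm less than $1/k$.

By Carathéodory's theorem on convex hulls, this is a first-order sentence about the ordered field of real numbers, with rational coefficients. The truth of such sentences is decidable [18].

*Step 2 (Existence of certificates).* Given $k$, choose $T$ so that all solutions starting in $rU$ have norm less than $1/(2k)$ at time $T$. Suppose that $S(k,j,T)$ fails for every $j$. The polygonal interpolants of the offending chains are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a function $x$, with weak convergence of the derivatives in $L^2$.

Since $F$ is upper semicontinuous with convex values, the distance of these derivatives from $F(x(t))$ tends to zero for a.e. $t$. By Mazur's lemma, $x$ solves (3). But $\|x(T)\|\ge1/k$, a contradiction.

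An exhaustive search therefore computes $j_k,T_k$ for which $S(k,j_k,T_k)$ holds. Choose a computable increasing sequence $N_k$ with $\log_2\log_2N_k\ge j_k+T_k$. Put $\varepsilon(n)=1/k$ for $N_k\le n<N_{k+1}$, and $\varepsilon(n)=1$ for $n<N_1$.

*Step 3 (Applying the certificates).* Let $X(t)=X_i$ and $V(t)=V_i$ on $[t(i),t(i+1))$. Apply the maximal Azuma–Hoeffding inequality to the bounded differences $a(i)M_{i+1}\mathbf 1\{\|X_i\|\le r\}$. Over a time interval of length two starting at $t(n)$, their partial sums exceed $n^{-1/5}$ in norm with probability at most $Ce^{-cn^{1/10}}$.

These probabilities are summable. Thus, almost surely on $\{X_n\to0\}$, for all large $n$,
$$\Big\|X(t')-X(t)-\int_t^{t'}V\Big\|\le Cn^{-1/5}\qquad\text{whenever }t(n)\le t\le t'\le t+1.\tag{17}$$

Let $n\in[N_k,N_{k+1})$ be large. Then
$$t(n)-t(\lceil\sqrt n\rceil)\ge c\log n\ge T_k,\qquad Cn^{-1/10}\le j_k^{-2}.$$
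By (17) at the index $\lceil\sqrt n\rceil$, the points $X(t(n)-T_k+i/j_k)$, $0\le i\le j_kT_k$, form a $(1/j_k)$-chain. It ends at $X_n$, so $\|X_n\|<\varepsilon(n)$. This proves Theorem 3.2. ∎

**Remark.** The discontinuities in Theorem 3.1 are essential. A continuous piecewise affine drift is Lipschitz. If it satisfies (5), choose $T$ with $C_*e^{-T}\le1/2$. On $\{X_n\to0\}$, Gronwall's inequality and (17) give $\|X(t+T)\|\le\frac12\|X(t)\|+Cn^{-1/5}$ for $t\ge t(n)$ and large $n$. Iterating between $t(\lceil\sqrt n\rceil)$ and $t(n)$ gives $\|X_n\|=O(n^{-c})$ for some $c>0$.

### 6.2 The lock-in constants

*Step 1 (The modified drift).* Put $\tilde f_\gamma=(2,0,\dots,0)$ on $\{p_1\ge\rho_0\}$, and $\tilde f_\gamma=f_\gamma$ elsewhere. Let $\mathcal O$ and $\mathcal O'$ have radii $\rho_0/C_*$ and $\rho_0/(2C_*)$, and let $x_0=(\rho_0/(4C_*),0,\dots,0)$. By (5), solutions starting in $\mathcal O$ never reach the modified half-space. This proves (a).

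*Step 2 (Escape before the first tick).* Drive the recursions for $f_\gamma$ and $\tilde f_\gamma$ by the same noise, from $X_{n_0}=x_0$. They agree until $p_1\ge\rho_0$. From then on, the first coordinate of the modified recursion increases by at least $a(n)$ at each step, and so tends to infinity.

Put $m=\lceil\log_2(4C_*)\rceil$ and $C_2=\lceil e^{7m}\rceil$. The index $n_0$ is a start index, and $m$ successful cycles end before index $C_2(n_0+1)$. Suppose that $\theta_\gamma(C_2(n_0+1))=0$, so that $\ell=\rho_0$ in this range. By Lemma 5.5(b), each successful cycle then at least doubles the radius and ends in $U$, until the radius reaches $\rho_0$. Therefore the modified recursion satisfies
$$\mathbb P(\|X_n\|\to\infty)\ge1-Ce^{-cn_0^{1/3}},\tag{18}$$
with constants independent of $\gamma$. Fix $n_*$ such that the right side is at least $1-\delta$ for $n_0\ge n_*$.

*Step 3 (Choosing the parameter).* For the $i$-th Turing machine, let $\gamma_i$ encode the program that simulates it on empty input and, if it halts, prints forever. The rational number $\gamma_i$ is computable from $i$. So is $n(i):=\max\{N(\gamma_i),n_*\}$.

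Some machine $i$ halts after more than $C_2(n(i)+1)$ steps, since otherwise the halting problem would be decidable. For this $i$ we have $\gamma_i\in\Gamma$ and $\theta_{\gamma_i}(C_2(n(i)+1))=0$. Now (18) with $n_0=n(i)$ proves Theorem 3.3(b). ∎

## 7 Conclusions and directions for future work

The convergence results of [20] cannot be supplemented by a rate that depends only on how fast the mean field is attracted to its equilibrium. This remains true under global exponential stability, in a fixed dimension, with boundedly many affine pieces and bounded i.i.d. noise. For rational piecewise affine drifts and the step sizes in (A2), the worst case is determined exactly: each drift with an attracting equilibrium admits some computable rate, and each computable rate is violated by some exponentially stable drift. A sample complexity theorem for set-valued maps must therefore use further information, such as a quantitative bound on the robustness of the DI.

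We have not tried to minimize the dimension, and the smallest dimension in which Theorem 3.1 holds remains to be found. We also do not know whether an exponentially stable example can arise as the mean field of a standard reinforcement learning algorithm.

## Appendix A. Proof of Lemma 5.1

Number the states of $\mathcal U$ so that the initial state is $0$. Represent a configuration by the point $(2i+\gamma_L,\gamma_R)\in\mathbb R^2$. Here $i$ is the state, and $\gamma_L,\gamma_R$ are the codes (6) of the two half tapes, read outward from the head. The scanned symbol belongs to the right half. The initial configuration is $(0,\gamma)$.

A half tape with first symbol $\mathsf s$ has its code in $[2\mathsf s/(2D),(2\mathsf s+1)/(2D)]$. Thus the state and the two first symbols place a configuration in one of finitely many pairwise disjoint compact rational rectangles. Adding or removing a first symbol acts affinely on codes. On each rectangle, therefore, one machine step is a rational affine map $\mathsf T$, and the indicator $\iota$ of the tick state is constant.

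Let $\mathcal C\subset\mathbb R^3$ be the union of the cones $\{r(1,\mathsf c):r\ge0,\ \mathsf c\in\mathcal R\}$ over these rectangles $\mathcal R$. On $\mathcal C$ define
$$\Theta(r,r\mathsf c):=\big(r\mathsf T(\mathsf c),\ r\iota(\mathsf c)\big)\in\mathbb R^3.$$
This map is linear on each cone. The cones are closed and meet only at zero, so points $x,\tilde x$ in different cones satisfy $\|x-\tilde x\|\ge c(\|x\|+\|\tilde x\|)$. Hence $\Theta$ is Lipschitz on $\mathcal C$.

Let $L$ be an integer exceeding its Lipschitz constant. Extend each component to $\mathbb R^3$ by McShane's formula,
$$\Theta_i(x):=\min_{\tilde x\in\mathcal C}\big\{\Theta_i(\tilde x)+L\|x-\tilde x\|\big\}.$$
The extension is Lipschitz and positively homogeneous. The minimum over each cone is the value of a linear program with rational data and parameter $x$. So the extension is also rational and piecewise linear.

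With $\Theta$ evaluated at $(v_1,v_2,v_3)$, put
$$\Phi(v):=\lambda\big(v_1,\ \Theta_1,\ \Theta_2,\ v_4+\min\{v_4,\Theta_3\}\big),$$
where the rational $\lambda>0$ is small enough to make $\Phi$ $\frac12$-Lipschitz. If $\mathsf c_j$ is the configuration at step $j$, then
$$v^{(j)}=\lambda^j(1,\mathsf c_j,\beta_j),\qquad\beta_0=\beta,\qquad\beta_{j+1}=\beta_j+\iota(\mathsf c_j)\min\{\beta_j,1\}.$$
In particular, $\mathrm{out}(v^{(j)})=\lambda^j\max\{\beta_j-1,0\}$.

If $\beta>0$, the infinitely many ticks force $\beta_j\to\infty$, which proves (a). For (b), we have $\beta_j\le2^{\theta_\gamma(j)}\beta\le1$ when $j\le n$, so the output is zero. When $j>n$, we have $\mathrm{out}(v^{(j)})\le\|v^{(j)}\|\le2^{-j}$. ∎
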